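\documentclass[sigconf,screen,nonacm]{acmart}
\usepackage{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\avg}{\frac1n\sum}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A spectral criterion for generalization in estimating causal effects from observational network data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Individual causal effects under interference are usually learned from a single network, in which the exposures of different units are built from the same treatments. Existing bounds for this task compare population losses, or deteriorate with the degree. We determine, for every network, when weighting regression generalizes. The answer is an explicit function $\Delta$ of the ridge leverage scores of the normalized adjacency matrix. Over well-specified classes of $e^V$ hypotheses, the worst-case error of the best weighting lies between $c\,\Delta(n^{-\eta}V)^{C}$ and $C\,\Delta(n^{\eta}V)^{c}$, for any fixed $\eta>0$. This gives necessary and sufficient conditions for consistency and for polynomial rates, with arbitrary features and no condition on the degrees. On near-optimal expanders of density $p$, the minimax error over all estimators is $n^{-\Theta(1-p)}$ for $V$ up to $n^{1-\eta}$, whereas bounds that count shared neighbors need $V\ll1/p$. For misspecified classes, we show that even the true joint propensity score can give an inconsistent regression, and we construct spectral balancing weights that repair it.
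\end{abstract}

\maketitle

\section{Introduction}
A vaccine or a training program affects the people who receive it and also their contacts. A standard model lets the outcome of a unit depend on its own treatment and on the fraction of its neighbors who are treated \cite{forastiere}. Learning individual treatment effects (ITE) in this model faces two obstacles. The first is \textit{confounding}, which now involves the features of other units. The second is that there is only \textit{one sample}: we see a single assignment on a single network, and units with common neighbors have dependent exposures.

Cai et al.\ \cite{cai} address the first obstacle. They bound the ITE error by a factual loss, reweighted with the joint propensity score, plus an integral probability metric (IPM). Both terms are population quantities, so their bound leaves open whether a good fit to the observed network says anything about counterfactuals. The usual tools for this step count shared neighbors \cite{janson,wang}. On a $d$-regular network with $n$ units, they give an effective sample size of at most $n/d$, which is a constant when the network is dense.

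We show that the degree is the wrong parameter, and we identify the right one. A class of $e^V$ hypotheses can absorb roughly $V$ principal components of the treatment assignment. What matters is the share $\rho_i$ of the exposure variance of unit $i$ that remains once these components are removed. When all degrees exceed $\log^2n$, regression generalizes exactly when $\rho_i\log n\to\infty$ for most units. For smaller degrees a second threshold, $\rho_i\asymp d_i^{-1/2}$, appears. One quantity, the \emph{overlap deficit} $\Delta$, captures both.

The paper has three main results. \textit{First}, we construct spectral balancing weights and prove a finite-sample generalization bound that holds on every network (Theorem~\ref{thm:gen}). \textit{Second}, we prove a converse, also on every network. Together they determine the worst-case error of weighting regression up to a polynomial, with a factor $n^{\eta}$ of slack in $V$ (Theorem~\ref{thm:main}). \textit{Third}, on expanders we obtain the minimax exponent over all estimators up to a constant factor (Theorem~\ref{thm:exp}).

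\section{RELATED WORK}
\textbf{Causal inference on independent data}. IPM bounds for the ITE go back to \cite{shalit}, and were combined with weighting in \cite{assaad,johansson}. The finite-sample versions in \cite{shalit,johansson} rely on independent units.

\textbf{Causal inference on network data}. The joint propensity score is due to \cite{forastiere}, and our loss follows \cite{cai}. For average effects, \cite{ogburn} and \cite{emmenegger} allow dependence of degree $o(n^{1/2})$ and $o(n^{1/4})$, respectively. The policy learning bounds of \cite{viviano} grow with the maximum degree. A minimax theory for average effects in designed experiments is developed in \cite{kandiros}. The closest idea to our weights is due to Li and Wager \cite{liwager}, who balance the leading eigenvectors to estimate an average indirect effect under a low-rank graphon with smooth outcomes. We treat a fixed arbitrary graph, uniformly over a hypothesis class.

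\textbf{Learning from dependent data}. Bounds based on fractional colorings or matchings \cite{janson,wang} allow arbitrary functions of a neighborhood. They therefore cannot exploit the fact that the exposure is an average. Keriven and Viegas \cite{keriven} study generalization from one latent position graph under a bounded-difference condition. Conditioning on a little information to remove correlations is a known principle \cite{eldan}. We also use ridge leverage scores \cite{alaoui}, the change of measure behind information-theoretic generalization bounds \cite{xu}, and an entropic Gaussian comparison in the spirit of \cite{korada,bubeck}.

\section{PROBLEM SETUP}
\subsection{Causal Graph in Network Data}
The features of all units may affect every treatment and every outcome. The treatment of a unit affects its own outcome and those of its neighbors. We condition on the network and the features throughout. The features may therefore depend on each other and on the network in any way.

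\subsection{Notations}
The network is a simple graph on $n$ units. Unit $i$ has neighbors $\mathcal N_i$, degree $d_i\ge1$, features $\mathbf x_i$ (which may include those of other units), treatment $t_i\in\{0,1\}$ and outcome $y_i\in[0,1]$. Put $S_i=\sum_{j\in\mathcal N_i}t_j$. The neighborhood exposure is $z_i=S_i/d_i$. The joint propensity score $P_i$ is the law of $(t_i,z_i)$.

A hypothesis is an array of functions $h_i:\{0,1\}\times[0,1]\to[0,1]$. When the feature vectors are distinct, this is the same as one function $h(\mathbf x_i,t,z)$. The \emph{variation} of an array is the largest total variation of $z\mapsto h_i(t,z)$ over $i$ and $t$. A class $\mathcal H$ has \emph{complexity} $V\ge1$ if $|\mathcal H|\le e^V$. We write $|\cdot|$ for the Euclidean norm and $\bar P\ell=\avg_iP_i\ell_i$ for the average expectation of an array $\ell$.

\subsection{Target Estimands And Assumptions}
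Let $f_i(t,z)=\E\,y_i(t,z)$. The main, spillover and total effects of unit $i$ are differences of $f_i$ at two treatment pairs. We draw these pairs from a target law $Q_i$.

\begin{definition}
With $T,T'$ independent draws from $Q_i$, the counterfactual error and the precision in estimation of heterogeneous effects (PEHE) are
\begin{align*}
\epsilon_{CF}(h)&=\bar Q(h-f)^2,\\
\epsilon_{PEHE}(h)&=\avg_i\E\big[(h_i-f_i)(T)-(h_i-f_i)(T')\big]^2 .
\end{align*}
\end{definition}
Thus $\epsilon_{PEHE}(h)=\frac2n\sum_i\mathrm{Var}_{Q_i}(h_i-f_i)\le2\epsilon_{CF}(h)$. Fix $\kappa\in(0,1/2]$.

\begin{assumption}[Interference and consistency]
The observed outcome is $y_i=y_i(t_i,z_i)$.
\end{assumption}
\begin{assumption}[Unconfoundedness]
Given the features, the $t_j$ are independent Bernoulli$(e_j)$ variables. The families $y_i(\cdot,\cdot)$ are independent of each other and of the treatments.
\end{assumption}
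\begin{assumption}[Overlap]\label{as:overlap}
We have $\kappa\le e_j\le1-\kappa$, and the balancing weights $w_i=dQ_i/dP_i$ satisfy $\bar P(w^{1+\kappa}+w^{-\kappa})\le1/\kappa$.
\end{assumption}
\begin{assumption}[Bounded variation]\label{as:bv}
The truth $f$ and all hypotheses have variation at most $1/\kappa$.
\end{assumption}

The choice $Q_i=P_i$ is always allowed. The pooled law $p(t,z)$ used in \cite{cai} is allowed whenever its weights have the stated moments. Assumption~\ref{as:bv} covers monotone, Lipschitz and threshold responses. Section~\ref{sec:ex} shows that it cannot be dropped.

We also fix $\eta\in(0,1)$. The constants $c,C>0$ depend only on $(\kappa,\eta)$ and may change from line to line. All statements are for $n\ge n_0(\kappa,\eta)$.

\section{Method}
Section~\ref{sec:revisit} shows what goes wrong with the usual weights. Section~\ref{sec:bound} corrects them and states the bound. Section~\ref{sec:converse} gives the converse. Proofs are in the appendices.

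\subsection{Revisiting Weighting Regression}\label{sec:revisit}
A \emph{weighting regression} returns any minimizer over $\mathcal H$ of
\begin{equation}\label{eq:wls}
\hat L(h)=\avg_iW_i\,\big(y_i-h_i(t_i,z_i)\big)^2 .
\end{equation}
The weights $W_i\ge0$, not all zero, may depend in any way on the network, features, propensities, treatments and class. The objective of \cite{cai} has this form once its representation is fixed.

The exact balancing weights $W_i=w_i(t_i,z_i)$ make $\hat L(h)-\hat L(f)$ unbiased for $\epsilon_{CF}(h)$. They do not make it converge. Consider a Paley graph, which has degree $d=(n-1)/2$ and all other eigenvalues at most $\sqrt d$ in absolute value. Let $e_j=1/2$ and use the pooled target, so that $w_i\equiv1$ and the IPM is zero. The standardized exposures are
\[
Z_i=m+R_i,\qquad m=\frac{\sqrt d}{n}\sum_j(2t_j-1),\qquad \avg_iR_i^2\le1 .
\]
Take noiseless outcomes with $f=t\,\mathbf 1\{Z>1\}$, and let $\mathcal H=\{0,t\}$. The PEHEs of the two hypotheses tend to about $0.15$ and $0.49$. If $m>4$, more than half of the units are treated and at most $n/9$ have $Z_i\le1$, so the regression selects the worse hypothesis. Since $m$ tends in law to $N(0,1/2)$, this happens with probability bounded away from zero.

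The shift $m$ is shared by all units and never averages out. This suggests a propensity score that conditions on it.

\subsection{Generalization Bound with Spectral Balancing Weight}\label{sec:bound}
Let $a_i=\mathbf 1_{\mathcal N_i}/\sqrt{d_i}$ and $B=\avg_ia_ia_i^\top$. This matrix has trace one.

\begin{definition}[Overlap deficit]
For $k\ge1$, let
\begin{align*}
\rho_i&=\rho_i(k)=a_i^\top(I+kB)^{-1}a_i,\\
\Delta_i(k)&=\min\big\{d_i(1-\rho_i),\ e^{-\rho_i\min\{\rho_id_i,\ \log n\}}\big\},
\end{align*}
and $\Delta(k)=\avg_i\Delta_i(k)$.
\end{definition}

The number $k\rho_i/n$ is a ridge leverage score of the matrix with rows $a_i$. One may read $\rho_i(k)$ as the share of exposure variance outside the eigenvectors of $B$ with eigenvalue above $1/k$. The deficit depends on the graph alone, is nondecreasing in $k$, and is computed with one matrix inversion. Since $B\succeq a_ia_i^\top/n$, we have $\rho_i\le n/(n+1)$, and hence
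\begin{equation}\label{eq:floor}
1/(2n)\le\Delta_i(k)\le1 .
\end{equation}

We now construct the weights for a complexity $1\le V\le n^{1-\eta}$. Put
\[
\lambda=n^{\eta/100},\qquad k_0=\lambda^6V,\qquad K=\lambda^{36}V .
\]
Let $\xi_j$ and $Z_i$ be the standardized versions of $t_j$ and $S_i$. Then $Z_i=\ip{u_i}{\xi}$, where $u_i$ is the unit vector supported on $\mathcal N_i$ with entries proportional to $\sqrt{e_j(1-e_j)}$. Let $\Sigma=\avg_iu_iu_i^\top$.

The \emph{hubs} are $U=\{j:\Sigma_{jj}>1/K\}$. Let $\Sigma_0$ be $\Sigma$ with the rows and columns in $U$ set to zero. Let $\Pi$ project onto the eigenvectors of $\Sigma_0$ with eigenvalue above $1/k_0$, and let $M$ be the sum of $\Pi$ and the coordinate projection onto $U$. Finally set
\[
m_i=\ip{Mu_i}{\xi},\qquad v_i=(I-M)u_i,\qquad \nu_i=|v_i|^2 .
\]

\begin{definition}[Spectral balancing weight]
If $d_i>\lambda^{30}$, let
\[
\omega_i=\sqrt{\nu_i}\,e^{-Z_i^2/2}\min\big\{\lambda,\ e^{(Z_i-m_i)^2/(2\nu_i)}\big\},
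\]
with $\omega_i=0$ if $\nu_i=0$. If $d_i\le\lambda^{30}$, let
\[
\omega_i=\min\big\{\lambda,\ p_i(S_i)/p_i(S_i\mid t_U)\big\},
\]
where $p_i$ is the probability mass function of $S_i$.
\end{definition}

The first expression is a truncated ratio of the densities of $N(0,1)$ and $N(m_i,\nu_i)$. In both cases $0\le\omega_i\le\lambda$. These weights restore a uniform law of large numbers.

\begin{lemma}\label{lem:ulln}
Let $1\le V\le n^{1-\eta}$ and $b\ge1$. Let $\mathcal L$ be a set of at most $e^V$ arrays with values in $[0,1]$ and variation at most $b$. Then
\[
\E\max_{\ell\in\mathcal L}\Big|\avg_i\omega_i\ell_i(t_i,z_i)-\bar P\ell\Big|\le Cb\,\Delta(n^\eta V)^c .
\]
\end{lemma}

For Gaussian treatments, $M\xi$ and $(I-M)\xi$ would be independent. For binary treatments they are only uncorrelated, and one may determine the other. The proof shows that they behave as if independent when observed through a little noise on a random subsample of the units.

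Let $\hat w_i(t,z)$ be any approximation of the balancing weights that is fixed given the features. Its imbalance is
\[
IPM(\hat w)=\max_{h\in\mathcal H}\big|\bar Q(h-f)^2-\bar P\big(\hat w(h-f)^2\big)\big|,
\]
which vanishes when $\hat w=w$.

\begin{theorem}\label{thm:gen}
Let $\mathcal H$ have complexity $V\le n^{1-\eta}$. It need not contain $f$. Let $\hat w$ have values in $[0,W]$ and variation at most $W$, and use $W_i=\omega_i\hat w_i(t_i,z_i)$ in \eqref{eq:wls}. On every network,
\[
\E\max_{h\in\mathcal H}\big|\hat L(h)-\hat L(f)-\epsilon_{CF}(h)\big|\le IPM(\hat w)+CW\Delta(n^\eta V)^c .
\]
Consequently, any minimizer $\hat h$ satisfies
\[
\E\,\epsilon_{PEHE}(\hat h)\le2\min_{h\in\mathcal H}\epsilon_{CF}(h)+4\,IPM(\hat w)+CW\Delta(n^\eta V)^c .
\]
\end{theorem}

The IPM term measures residual confounding, as in \cite{cai}. The last term is the cost of having only one network.

\subsection{A Converse to the Generalization Bound}\label{sec:converse}
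Our main theorem shows that no choice of weights avoids this cost, on any network.

\begin{theorem}\label{thm:main}
Fix any network, and any propensities and target that satisfy Assumption~\ref{as:overlap}.

(i) If $\mathcal H$ contains $f$ and has complexity $V\le n^{1-\eta}$, then unweighted least squares satisfies
\[
\E\,\epsilon_{PEHE}(\hat h)\le C\,\Delta(n^{\eta}V)^c .
\]

(ii) For every $V\ge n^\eta$, there are an outcome model and a class $\mathcal H\ni f$ of complexity $V$ for which every weighting regression satisfies
\[
\E\,\epsilon_{PEHE}(\hat h)\ge c\,\Delta(n^{-\eta}V)^C .
\]
For each unit, the hypotheses in this class are constants or single thresholds.
\end{theorem}

The estimator in (i) uses neither the propensities nor the spectrum. The spectral weights appear only in its analysis.

\begin{corollary}\label{cor:iff}
For any sequence of networks and any $\gamma_0\in(0,1]$, the following are equivalent.

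(a) For each $\gamma\in(0,\gamma_0)$, the expected PEHE of least squares tends to zero uniformly over well-specified classes of complexity $n^\gamma$.

(b) For each such $\gamma$, some weighting regression has this property.

(c) For each such $\gamma$, $\Delta(n^\gamma)\to0$.

The equivalence also holds if each convergence is required to be at a polynomial rate.
\end{corollary}

If all degrees are at least $\log^2n$, condition (c) says that $\rho_i(n^\gamma)\log n\to\infty$ in probability for a uniformly random unit $i$.

\section{EXAMPLES}\label{sec:ex}
We now evaluate the criterion analytically on $d$-regular networks. Write $p=d/n$.

\textbf{Dense networks can support almost $n$ parameters}. Call the network a $C_0$-expander if all adjacency eigenvalues other than the top one are at most $C_0\sqrt d$ in absolute value. Paley graphs and non-bipartite Ramanujan graphs are examples, as are their complements when these have degree at least $n/4$.

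\begin{theorem}\label{thm:exp}
On a $C_0$-expander, least squares over any well-specified class of complexity $V\le n^{1-2\eta}$ has expected PEHE at most $Cn^{-c(1-p)}$, with constants that also depend on $C_0$. On any $d$-regular network, there are two outcome models such that every estimator has expected PEHE at least $cn^{-C(1-p)}$ under one of them.
\end{theorem}

So on expanders, uniformly consistent estimation is possible if and only if $(1-p)\log n\to\infty$. The threshold is the same for two hypotheses as for $\exp(n^{0.99})$ of them.

\textbf{The degree does not determine the answer}. On any $d$-regular network, $\rho_i(k)\ge1/(1+kp)$. Hence complexities $V\le n^{1-2\eta}/d$ always give a polynomial rate, which is the classical range. A ring lattice, where each unit is joined to its $d$ nearest units on a cycle, supports essentially nothing more. Let $d\ge n^\eta$, and cut the cycle into arcs of length $\lceil dn^{-\eta/2}\rceil$, with possibly one shorter arc. Each $a_i$ is within squared distance $Cn^{-\eta/2}$ of the span of their indicators. Lemma~\ref{lem:sub} and symmetry give $\rho_i(n^{1+\eta}/d)\le Cn^{-\eta/4}$, so the deficit tends to one. Every weighting regression then fails at $V=n^{1+2\eta}/d$. At degree about $n/2$, a Paley graph thus supports $V=n^{0.99}$, while a ring lattice fails at $V=n^{0.01}$.

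\textbf{Some regularity in the exposure is necessary}. Join two nonzero vectors $i,j\in\mathbb F_2^{2s}$ when their symplectic product $[i,j]$ equals one. This graph is a $1$-expander with $p\approx1/2$. However, $S_i\equiv[i,\theta]\pmod 2$ for $\theta=\sum_jt_jj$. With $e_j=1/2$, apply Step~3 of Appendix~\ref{app:main} to the sets $A_i(\theta)=\{S_i\not\equiv[i,\theta]\}$. This gives a class of $2n+3$ hypotheses on which every weighting regression has PEHE of constant order.

\section{CONCLUSION}
Whether weighting regression can learn individual effects from one network is decided by the ridge leverage scores of that network. The same quantity controls a finite-sample bound for misspecified classes, once the propensity score is conditioned on hubs and leading eigenvectors.

The results have four limits. The exponents $c$ and $C$ do not match, and those given by our proofs are far from practical. The general converse concerns weighting regression, and we match the upper bound against all estimators only on expanders. The spectral weights use the true $e_j$. Finally, errors are averaged over the units of the observed network.

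\appendix

\section{Auxiliary Lemmas}
We use the following consequence of the Donsker--Varadhan inequality. Let $F_1,\dots,F_N$ be functions of a random element with law $\mathbb P$. If $\theta>0$ and $\log\E_{\mathbb G}e^{\pm\theta F_a}\le\psi$ for all $a$ under another law $\mathbb G$, then
\begin{equation}\label{eq:dv}
\theta\,\E_{\mathbb P}\max_a|F_a|\le\KL(\mathbb P\|\mathbb G)+\log(2N)+\psi .
\end{equation}
For $\mathbb G=\mathbb P$ this is the usual maximal inequality. Also, H\"older's inequality and Assumption~\ref{as:overlap} give, for arrays with values in $[0,1]$,
\begin{equation}\label{eq:holder}
\bar Q\ell\le C(\bar P\ell)^{\kappa/(1+\kappa)},\qquad\bar P\ell\le C(\bar Q\ell)^{\kappa/(1+\kappa)} .
\end{equation}

\begin{lemma}\label{lem:clt}
Let $c_j$ be finitely many vectors in a Euclidean space and $g$ a standard Gaussian vector there. Let $\gamma_j$ be standard normal, with $g$, the $\gamma_j$ and the $\xi_j$ all independent. Then
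\[
\KL\Big(\sum_j\xi_jc_j+g\ \Big\|\ \sum_j\gamma_jc_j+g\Big)\le C\sum_j|c_j|^3 .
\]
\end{lemma}
\begin{proof}
The two vectors have the same mean and covariance, so the divergence is the difference of their differential entropies. We replace one $\xi_j$ at a time. Let $Y$ be $g$ plus all summands other than the $j$th, and put $x=c_j$. It suffices to show that the entropy increment
\[
I_\zeta=\mathsf h(Y+\zeta x)-\mathsf h(Y)
\]
differs by $O(|x|^3)$ between $\zeta=\xi_j$ and $\zeta=\gamma_j$.

Let $q_s$ be the density of $Y+sx$ and $\bar q=\E q_\zeta$. The increment is a mutual information, and
\[
0\le I_\zeta=\E\,\KL(q_\zeta\|q_0)-\KL(\bar q\|q_0).
\]
Data processing gives $\KL(q_s\|q_0)\le s^2|x|^2/2$, which settles the case $|x|>1/2$. For $|x|\le1/2$, data processing and an independent copy $\zeta'$ give
\[
\KL(\bar q\|q_0)\le\chi^2(g+\zeta x\,\|\,g)=\E e^{|x|^2\zeta\zeta'}-1\le C|x|^4 .
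\]
Next, $L_s=(q_s/q_0)(Y)$ equals $\E[e^{s\ip xg-s^2|x|^2/2}\mid Y]$. Let $D=\E[\ip xg\mid Y]$ and $\alpha=|s||x|$. For $\alpha\le1$, Jensen's inequality gives $\|L_s-1\|_3\le C\alpha$ and $\|L_s-1-sD\|_2\le C\alpha^2$. For all $l\ge0$,
\[
l\log l=(l-1)+\tfrac12(l-1)^2+O(|l-1|^3).
\]
Hence $\KL(q_s\|q_0)=\frac12s^2\E D^2+O(\alpha^3)$. This also holds for $\alpha>1$, because the divergence and $\frac12s^2\E D^2$ both lie in $[0,\alpha^2/2]$. So $I_\zeta=\frac12\E D^2+O(|x|^3)$ for both choices of $\zeta$.
\end{proof}

\begin{lemma}\label{lem:pb}
Let $S$ be a sum of $r\ge1$ independent Bernoulli variables with parameters $e_j\in[\kappa,1-\kappa]$. Let $\mu$ be its mean and $q$ its mass function.

(a) For $x\in\{0,\dots,r\}$, $\ ce^{-C(x-\mu)^2/r}\le\sqrt r\,q(x)\le C$.

(b) If $\mathcal I\subset\{0,\dots,r\}$ has diameter at most $L<r$, there is a half-line $A$ disjoint from $\mathcal I$ with
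\[
\min\{\Pr(S\in A),\Pr(S\notin A)\}\ge ce^{-CL^2/r}.
\]
\end{lemma}
\begin{proof}
(a) The upper bound follows from the Berry--Esseen theorem. If $|x-\mu|\ge\kappa r$, use $q(x)\ge\kappa^r$. Otherwise, tilt the variables exponentially so that $S$ has mean $x$ and mass function $\tilde q$. Then $q(x)=\tilde q(x)e^{-D}$, where $D$ is the divergence of the tilted law from the original one. The tilt minimizes this divergence among laws with mean $x$. Comparing with the parameters $e_j+(x-\mu)/r$ gives $D\le C(x-\mu)^2/r$. If a sum of independent Bernoulli variables has an integer mean, that mean is a mode \cite{darroch}. Chebyshev's inequality therefore gives $\tilde q(x)\ge c/\sqrt r$.

(b) Suppose $L+\sqrt r\le\kappa r$. One of $(-\infty,\mu]$ and $(\mu+L,\infty)$ misses $\mathcal I$. Either half-line separates $(\mu-\sqrt r,\mu]$ from $(\mu+L,\mu+L+\sqrt r]$. Each of these intervals contains at least $\sqrt r/2$ integers of $[0,r]$, so (a) applies. If $L+\sqrt r>\kappa r$, then $r\le C(1+L^2/r)$. The set $\mathcal I$ misses $0$ or $r$, and both that endpoint and its complement have probability at least $\kappa^r$.
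\end{proof}

\begin{lemma}\label{lem:sub}
For every subspace $E\subset\mathbb R^n$,
\[
\avg_i\big(\rho_i(k)-\mathrm{dist}(a_i,E)^2\big)_+\le\sqrt{\dim E/k}.
\]
\end{lemma}
\begin{proof}
Let $R=(I+kB)^{-1}$ and let $T$ project onto $E$. Since $|Ra_i|^2\le\rho_i$, we have $\rho_i\le|TRa_i|+\mathrm{dist}(a_i,E)\sqrt{\rho_i}$. Thus $\rho_i\le2|TRa_i|+\mathrm{dist}(a_i,E)^2$. Finally,
\[
\avg_i|TRa_i|^2=\mathrm{tr}(TRBR)\le\dim E/(4k). \qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:ulln}}
Call $i$ \emph{high} if $d_i>\lambda^{30}$ and \emph{low} otherwise. Put $\delta=\lambda^{-3}$, so that $V=\delta^2k_0$ and $k_0/n\le k_0/K=\delta^{10}$. Since $\mathrm{tr}\,\Sigma=1$, we have $|U|\le K$ and $\mathrm{rank}\,\Pi\le k_0$. The matrix $\Sigma_1=\avg_iv_iv_i^\top$ equals $(I-\Pi)\Sigma_0(I-\Pi)$. Therefore
\begin{equation}\label{eq:spec}
\Sigma_1\preceq I/k_0,\qquad\Sigma_1\preceq\Sigma_0,\qquad\Pi\preceq k_0\Sigma_0 .
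\end{equation}
In particular $\Pi_{jj}\le\delta^{10}$ and $k_0(\Sigma_1)_{jj}\le\delta^{10}$. We have $v_{ij}=0$ for $j\in U$, and $|v_{ij}|\le|u_{ij}|+\Pi_{jj}^{1/2}$ otherwise. Since $u_{ij}^2\asymp1/d_i$ on $\mathcal N_i$,
\begin{equation}\label{eq:small}
v_{ij}^2\le C\delta^{10}\quad\text{for all high $i$ and all $j$.}
\end{equation}

\subsection{Lipschitz functions of the high units}
\begin{lemma}\label{lem:lip}
Let $\mathcal F$ be a set of at most $2e^V$ arrays $\varphi_i(t,m,r)$ that are bounded by one in absolute value and $\lambda$-Lipschitz in each of $m$ and $r$. Suppose $\E\varphi_i(t_i,m,\sqrt{\nu_i}g)=0$ for every fixed $m$, where $g$ is an independent standard normal variable. Then
\[
\E\max_{\varphi\in\mathcal F}\Big|\avg_{i\ \mathrm{high}}\varphi_i(t_i,m_i,\ip{v_i}\xi)\Big|\le C\lambda\delta .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: subsampling.} Put each high unit in a set $J$ independently with probability $k_0/n$. Suppose $X_i\in[-1,1]$ are independent of each other and of $J$. Since $e^x\le1+x+x^2$ on $[-1,1]$, for $|\theta|\le k_0$ we have
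\begin{equation}\label{eq:bern}
\log\E\exp\Big(\frac\theta{k_0}\sum_{i\in J}X_i\Big)\le\frac\theta n\sum_{i\ \mathrm{high}}\E X_i+\frac{\theta^2}{k_0}.
\end{equation}
Apply this conditionally on the treatments, and use \eqref{eq:dv} with $\theta=\delta k_0$. Replacing $\avg_{i\ \mathrm{high}}$ by $\frac1{k_0}\sum_{i\in J}$ then changes the expected maximum by at most $C\delta$.

\emph{Step 2: perturbation.} Obtain $x$ from $\xi$ by resampling the coordinates in $J$ independently. Then $x$ has the law of $\xi$ and is independent of $(J,t_J)$. With independent standard Gaussians $g'\in\mathbb R^n$ and $g_i\in\mathbb R$, put
\[
\hat m_i=\ip{u_i}{Mx+\delta\Pi g'},\qquad\hat r_i=\ip{v_i}x+\delta g_i .
\]
For any vector $a$ with $|a|\le1$,
\[
\E\big[\ip a{x-\xi}^2\mid i\in J\big]\le2a(i)^2+2k_0/n ,
\]
where $a(i)$ is its $i$th coordinate. Since $u_{ii}=0$, the $i$th coordinate of $Mu_i$ is $-v_{ii}$. By \eqref{eq:small}, both $|\hat m_i-m_i|$ and $|\hat r_i-\ip{v_i}\xi|$ have mean at most $C\delta$ given $i\in J$. At a cost of $C\lambda\delta$, it therefore suffices to bound $\E\max_\varphi|F_\varphi|$, where
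\[
F_\varphi=\frac1{k_0}\sum_{i\in J}\varphi_i(t_i,\hat m_i,\hat r_i).
\]

\emph{Step 3: Gaussian comparison.} Each $F_\varphi$ is a function of
\[
\big(J,\ t_J,\ x_U,\ \Pi x+\delta\Pi g',\ (\hat r_i)_{i\in J}\big).
\]
Let $\mathbb P$ be the law of this tuple. Let $\mathbb G$ be its law when the $x_j$ with $j\notin U$ are replaced by independent standard normal variables. Given $(J,t_J,x_U)$, the last two entries are $\sum_{j\notin U}x_jc_j$ plus $\delta$ times a standard Gaussian vector in $\mathrm{range}(\Pi)\oplus\mathbb R^J$. Here $c_j$ consists of the $j$th column of $\Pi$ and $(v_{ij})_{i\in J}$, so
\[
|c_j|^2=\Pi_{jj}+\sum_{i\in J}v_{ij}^2 .
\]
By \eqref{eq:spec} and \eqref{eq:small}, $\E|c_j|^2\le2\delta^{10}$ and $\mathrm{Var}(|c_j|^2)\le C\delta^{10}\E|c_j|^2$. Thus $\E|c_j|^4\le C\delta^{10}\E|c_j|^2$, and Cauchy--Schwarz gives $\E|c_j|^3\le C\delta^5\E|c_j|^2$. Also $\sum_j\E|c_j|^2\le2k_0$. Lemma~\ref{lem:clt} and the chain rule yield
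\[
\KL(\mathbb P\|\mathbb G)\le C\delta^{-3}\sum_j\E|c_j|^3\le C\delta^2k_0 .
\]

\emph{Step 4: concentration under $\mathbb G$.} We may realize $t_J$ as the restriction of a full treatment vector independent of $(J,x)$. Given $(x,g')$, inequality \eqref{eq:bern} applies to $F_\varphi$, with mean
\[
G=\avg_{i\ \mathrm{high}}\E_{t_i,g_i}\varphi_i(t_i,\hat m_i,\ip{v_i}x+\delta g_i).
\]
Under $\mathbb G$, the vector $(I-M)x$ is standard Gaussian on its subspace and independent of $(Mx,g')$. Condition on the latter pair, which fixes every $\hat m_i$. The centering hypothesis shows that the mean of $G$ is at most $\lambda\delta$ in absolute value. By \eqref{eq:spec}, $G$ is $\lambda/\sqrt{k_0}$-Lipschitz in $(I-M)x$. Gaussian concentration gives, for $0<\theta\le k_0$,
\[
\log\E_{\mathbb G}e^{\pm\theta F_\varphi}\le\theta\lambda\delta+\frac{\theta^2\lambda^2}{2k_0}+\frac{\theta^2}{k_0}.
\]
Take $\theta=\delta k_0/\lambda$ in \eqref{eq:dv}. The right side of \eqref{eq:dv} is at most $C\delta^2k_0$, so $\E\max_\varphi|F_\varphi|\le C\lambda\delta$.
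\end{proof}

\subsection{Losses of the high units}
View $\ell_i(t,\cdot)$ as a function of $Z_i$, extended to $\mathbb R$ by constants. Define
\begin{align*}
\ell_i^+(t,z)&=\sup_s\{\ell_i(t,s)-\lambda|z-s|\},\\
\ell_i^-(t,z)&=\inf_s\{\ell_i(t,s)+\lambda|z-s|\}.
\end{align*}
These functions are $\lambda$-Lipschitz, and $0\le\ell_i^-\le\ell_i\le\ell_i^+\le1$. Their difference is at most the oscillation of $\ell_i$ on $[z-1/\lambda,z+1/\lambda]$, so its integral in $z$ is at most $2b/\lambda$.

As a function of $m=m_i$ and $r=Z_i-m_i$, the weight $\omega_i$ is bounded by $\lambda$ and has Lipschitz constant at most $\lambda(1+\sqrt{2\log\lambda})$ in each argument. Let $\mu_i^\pm(m)$ be the mean of $\omega_i\ell_i^\pm$ over $t_i$ and $r\sim N(0,\nu_i)$. For $\nu_i>0$, a change of variables gives
\[
\mu_i^\pm(m)=\E\big[\ell_i^\pm(t_i,g)\min\{1,\lambda e^{-(g-m)^2/(2\nu_i)}\}\big].
\]
Lemma~\ref{lem:lip} applies to $(\omega_i\ell_i^\pm-\mu_i^\pm)/(C\lambda)$. So the average of $\omega_i\ell_i^\pm$ over the high units may be replaced by that of $\mu_i^\pm(m_i)$, with expected uniform error $C\lambda^2\delta=C/\lambda$.

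The variables $t_i$ and $Z_i$ are independent, so Berry--Esseen gives $|P_i\ell_i-\E\ell_i(t_i,g)|\le Cb/\sqrt{d_i}$. Hence, including the case $\nu_i=0$,
\[
|\mu_i^\pm(m_i)-P_i\ell_i|\le\frac{Cb}\lambda+\Pr\big((g-m_i)^2>2\nu_i\log\lambda\mid m_i\big).
\]
The last term does not depend on $\ell$. Since $g-m_i$ is sub-Gaussian with variance proxy $C$, its mean is at most
\[
\beta_i:=2n^{-c\nu_i}.
\]

\subsection{Losses of the low units}
Condition on $t_U$. If $j\notin U$, then $\Sigma_{jj}\le1/K$, so $j$ has at most $Cn\lambda^{30}/K$ low neighbors. Thus $t_j$ enters at most $R=Cn/k_0$ of the low terms $\omega_i\ell_i$.

Finner's inequality \cite{finner} states that if each of a family of independent variables enters at most $R$ of the functions $X_i$, then $\E e^{\sum_iX_i}\le\prod_i(\E e^{RX_i})^{1/R}$. Combine it with Hoeffding's lemma and \eqref{eq:dv}. The low terms may then be replaced by their conditional means, with expected uniform error $C\lambda\sqrt{RV/n}\le C/\lambda$.

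Units in $U$ contribute at most $\lambda K/n\le1/\lambda$. For a low unit $i\notin U$,
\begin{equation}\label{eq:def}
\big|P_i\ell_i-\E[\omega_i\ell_i\mid t_U]\big|\le\sum_s\big(p_i(s)-\lambda p_i(s\mid t_U)\big)_+ .
\end{equation}
Let $r_i=|\mathcal N_i\setminus U|$. We claim that the right side has mean at most
\[
\beta_i:=2\cdot\mathbf 1\{r_i<d_i\}\exp\Big(-c\frac{r_i}{d_i}\min\{r_i,\log n\}\Big).
\]
This is clear if $r_i=d_i$ or $r_i=0$. Otherwise, let $H$ be the number of treated hub neighbors. Let $q$ and $\mu$ be the mass function and mean of $S_i-H$. Then $p_i(s\mid t_U)=q(s-H)$ and $p_i(s)\le\max q$. By Lemma~\ref{lem:pb}(a), the summand in \eqref{eq:def} vanishes when
\[
|s-H-\mu|\le y:=c\min\{r_i,\sqrt{r_i\log\lambda}\}.
\]
The mean is therefore at most $\Pr(|S_i'-H-\mu|>y)$, with $S_i'$ an independent copy of $S_i$. Hoeffding's inequality bounds this by $2e^{-y^2/d_i}$, which proves the claim.

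\subsection{Comparison with the overlap deficit}
We have bounded the left side of Lemma~\ref{lem:ulln} by $Cb/\lambda+\avg_i\beta_i$. Write $\rho_i,\Delta_i,\Delta$ for the values at $k=n^\eta V=\lambda^{100}V$. By \eqref{eq:floor}, any fixed negative power of $n$ is at most $C\Delta_i^c$.

Let $D$ be the diagonal matrix with entries $\sqrt{e_j(1-e_j)}$. Apply Lemma~\ref{lem:sub} to $\mathbb R^U$ and to $E=D^{-1}\mathrm{range}(M)$. Both have dimension at most $2K$, and $\sqrt{2K/k}\le2\lambda^{-32}$. Moreover $\mathrm{dist}(a_i,\mathbb R^U)^2=r_i/d_i$ and $\mathrm{dist}(a_i,E)^2\le C\nu_i$. By Markov's inequality, all but a fraction $C/\lambda$ of the units satisfy
\[
\rho_i\le\min\{r_i/d_i,\ C\nu_i\}+\tfrac12\lambda^{-30}.
\]
We check that $\beta_i\le C\Delta_i^c$ for each such unit.

If $i$ is high, then $\beta_i\le Cn^{-c\rho_i}$. When $\rho_i\ge1/2$, this is at most a fixed negative power of $n$. When $\rho_i<1/2$, we have $\Delta_i\ge\frac12n^{-\rho_i}$. Both cases give the claim.

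If $i$ is low, we may assume $r_i\le d_i-1$. Since $r_i\ge\rho_id_i-\frac12$, it follows that $d_i(1-\rho_i)\ge\frac12$. Therefore $\Delta_i\ge\frac12e^{-\rho_i\min\{\rho_id_i,\log n\}}$. If $\rho_id_i<1$, then $\Delta_i\ge1/(2e)$. Otherwise $r_i\ge\rho_id_i/2$. Again both cases give the claim.

Finally $\avg_i\Delta_i^c\le\Delta^c$ for $c\le1$, which proves Lemma~\ref{lem:ulln}. \qed

\section{Proof of Theorem \ref{thm:gen}}
Evaluating all functions at $(t_i,z_i)$, we have
\[
\hat L(h)-\hat L(f)=\avg_iW_i(h_i-f_i)^2-\frac2n\sum_iW_i(y_i-f_i)(h_i-f_i).
\]
Given the treatments, the second sum has independent centered terms bounded by $\lambda W$. Its contribution to the expected maximum is at most $C\lambda W\sqrt{V/n}\le CW/\lambda$, which is absorbed by \eqref{eq:floor}. For the first sum, apply Lemma~\ref{lem:ulln} to $\ell=\hat w(h-f)^2/W$, whose variation is at most $1+4/\kappa$. The definition of $IPM(\hat w)$ gives the first claim.

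The excess $\epsilon_{CF}(\hat h)-\min_h\epsilon_{CF}(h)$ is at most twice the maximum just bounded. Since $\epsilon_{PEHE}\le2\epsilon_{CF}$, the second claim follows. \qed

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:iff}}\label{app:main}
\subsection{Upper bound}
Least squares satisfies $\sum_i(\hat h_i-f_i)^2\le2\sum_i(y_i-f_i)(\hat h_i-f_i)$ at the observed pairs. By the maximal inequality,
\[
\E\avg_i(\hat h_i-f_i)^2(t_i,z_i)\le C\sqrt{V/n}\le C\lambda^{-50}.
\]
Since $\omega_i\le\lambda$, Lemma~\ref{lem:ulln} and \eqref{eq:floor} give $\E\,\bar P(\hat h-f)^2\le C\Delta(n^\eta V)^c$. Part (i) follows from \eqref{eq:holder} and Jensen's inequality.

\subsection{Lower bound}
Let $k=n^{-\eta}V\ge1$, and write $\rho_i,\Delta_i,\Delta$ for the values at $k$. We construct sets $A_i(\theta)$ of treatment pairs, indexed by $\theta\in\Theta$ with $2|\Theta|+1\le e^V$, that have two properties.

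(A) With probability at least $1-2/n$, some $\theta$ has $(t_i,z_i)\notin A_i(\theta)$ for every $i$.

(B) For every $\theta$, $\ \avg_i\min\{P_i(A_i(\theta)),1-P_i(A_i(\theta))\}\ge c\Delta^C$.

Put $\varepsilon=2n^{-\eta/8}$. If $\Delta\le2\varepsilon$, take $\Theta=\{0,1\}$, $A_1(\theta)=\{t\ne\theta\}$ and all other sets empty. Then (A) holds, and the average in (B) is at least $\kappa/n\ge c\Delta^{8/\eta}$. In Steps 1 and 2 we assume $\Delta>2\varepsilon$.

\emph{Step 1: a short description locates every exposure.} Let $\Pi'$ project onto the eigenvectors of $B$ with eigenvalue above $1/k$. Its rank is at most $k$, and $|(I-\Pi')a_i|^2\le2\rho_i$. Let $\mathcal Y$ be a $1/n$-net of the ball of radius $\sqrt n$ in its range, with $|\mathcal Y|\le(3n^{3/2})^k$. Let
\[
U'=\{j:B_{jj}>n^{-\eta/2}/k\},\qquad r_i=|\mathcal N_i\setminus U'| .
\]
Then $|U'|\le kn^{\eta/2}$, so $\Theta=\mathcal Y\times\{0,1\}^{U'}$ has the required size. For $\theta=(y,\sigma)$, let $\mathcal I_i(\theta)$ consist of all $s\in\{0,\dots,d_i\}$ with
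\begin{gather*}
\big|s-\E S_i-\sqrt{d_i}\ip{a_i}y\big|\le\sqrt{2d_i\rho_i\log n}+1,\\
0\le s-\textstyle\sum_{j\in\mathcal N_i\cap U'}\sigma_j\le r_i .
\end{gather*}
Put $\zeta=(t_j-e_j)_j$, so that $S_i-\E S_i=\sqrt{d_i}\ip{a_i}\zeta$. By Hoeffding's inequality, with probability at least $1-2/n$,
\[
|\ip{(I-\Pi')a_i}\zeta|\le\sqrt{2\rho_i\log n}\quad\text{for all }i .
\]
On this event, choose $y$ within $1/n$ of $\Pi'\zeta$ and $\sigma=t_{U'}$. Then $S_i\in\mathcal I_i(\theta)$ for all $i$.

\emph{Step 2: the intervals are short.} The diameter of $\mathcal I_i(\theta)$ is at most
\[
L_i=\min\big\{r_i,\ 2\sqrt{2d_i\rho_i\log n}+2\big\}.
\]
In particular $L_i^2/d_i\le16\rho_i\log n+8$. We claim that whenever $\Delta_i>\varepsilon$,
\begin{equation}\label{eq:len}
L_i<d_i,\qquad L_i^2/d_i\le C+C\rho_i\min\{\rho_id_i,\log n\}.
\end{equation}
Suppose $d_i>n^{\eta/12}$. The first inequality holds for large $n$. The second holds because $\rho_id_i<\log n$ implies $\rho_i\log n\le1$.

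Suppose $d_i\le n^{\eta/12}$. The matrix $T=I-(I+kB)^{-1}$ satisfies $0\preceq T\preceq I$ and $T\preceq kB$. Hence $T_{jj}\le n^{-\eta/2}$ for $j\notin U'$. Splitting $a_i$ into its part on $U'$ and its other coordinates gives
\[
\sqrt{1-\rho_i}=|T^{1/2}a_i|\le\sqrt{1-r_i/d_i}+\sqrt{d_i}\,n^{-\eta/4}.
\]
Both $\sqrt{1-\rho_i}$ and $\sqrt{1-r_i/d_i}$ are at most one, so
\[
r_i\le\rho_id_i+2d_i^{3/2}n^{-\eta/4}\le\rho_id_i+\varepsilon .
\]
Since $d_i(1-\rho_i)>\varepsilon$, we get $r_i<d_i$. Also $r_i^2/d_i\le2\rho_i^2d_i+C$. This proves \eqref{eq:len}.

If $\Delta_i>\varepsilon$, let $A_i(\theta)$ be the half-line of values of $S_i$ given by Lemma~\ref{lem:pb}(b). Both it and its complement have probability at least $c\Delta_i^C$. For other units let $A_i(\theta)$ be empty. Step 1 gives (A). By Jensen's inequality, the average in (B) is at least $c(\Delta-\varepsilon)^C\ge c(\Delta/2)^C$.

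\emph{Step 3: every weighting is misled.} Let the outcomes be fair coins, so that $f\equiv1/2$. Let $\mathcal H$ consist of $f$ and
\[
h_i^{\theta,\pm}=\frac12\pm\frac1{4n}+\frac14\mathbf 1_{A_i(\theta)},\qquad\theta\in\Theta .
\]
By (B) and \eqref{eq:holder}, each of these hypotheses has
\[
\epsilon_{PEHE}\ge\frac1{16n}\sum_i\min\{Q_i(A_i(\theta)),1-Q_i(A_i(\theta))\}\ge c\Delta^C .
\]
It remains to show that $f$ is often not a minimizer. Condition on treatments for which (A) holds, with index $\theta$. Let $W_*=\max_iW_i$ and $X=\sum_iW_i(y_i-\frac12)$. Conditioning also on all outcomes except one with weight $W_*$ shows that $|X|\ge W_*/2$ with probability at least $1/2$. On this event, the sign that agrees with $X$ gives
\[
n\big(\hat L(h^{\theta,\pm})-\hat L(f)\big)=\frac{\sum_iW_i}{16n^2}-\frac{|X|}{2n}\le\frac{W_*}{16n}-\frac{W_*}{4n}<0 .
\]
Thus $\hat h\ne f$ with probability at least $1/2-1/n$, which proves (ii). \qed

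\subsection{The corollary}
Clearly (a) implies (b). Given $\gamma<\gamma_0$, choose $\eta$ with $\gamma+\eta<\gamma_0$. Part (ii) with $V=n^{\gamma+\eta}$ shows that (b) implies (c). Part (i) with $V=n^\gamma$ shows that (c) implies (a). Both implications preserve polynomial rates. \qed

\section{Proof of Theorem \ref{thm:exp}}
\emph{Upper bound.} On the orthogonal complement of $\mathbf 1$, the matrix $B$ has norm at most $C_0^2/n$, and the component of $a_i$ there has squared norm $1-p$. For $k=n^\eta V\le n^{1-\eta}$, this gives
\[
\rho_i(k)\ge(1-p)/(1+C_0^2n^{-\eta}).
\]
If $d\le n^{\eta/2}$, then $\Delta_i\le d(p+C_0^2n^{-\eta})\le Cn^{-c}$. If $d>n^{\eta/2}$, then $\rho_id<\log n$ implies $\rho_i\log n\le1$, so $\Delta_i\le e\,n^{-\rho_i}\le Cn^{-c(1-p)}$. Now apply Theorem~\ref{thm:main}(i).

\emph{Lower bound.} With $\zeta=(t_j-e_j)_j$,
\[
S_i-\E S_i=p\sum_j\zeta_j+\ip{\mathbf 1_{\mathcal N_i}-p\mathbf 1}\zeta,
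\]
and $|\mathbf 1_{\mathcal N_i}-p\mathbf 1|^2=d(1-p)$. Apply Chebyshev's inequality to the first term and Hoeffding's inequality to the second. With probability at least $1/2$, every $S_i$ lies in the interval centered at $\E S_i$ of length
\[
L=2\sqrt d\,\big(1+\sqrt{(1-p)\log n}\big).
\]
If $L<d$, let $A_i$ be the half-line given by Lemma~\ref{lem:pb}(b) for this interval. If $L\ge d$, then $d\le C\log n$ and $p\le1/2$. In that case take $A_1=\{t=1\}$ and all other sets empty.

Consider the noiseless models $f\equiv0$ and $f_i=\mathbf 1_{A_i}$. By \eqref{eq:holder}, the PEHE between them is at least $cn^{-C(1-p)}$. They produce identical data with probability at least $1/2$. The square root of the PEHE is a seminorm of $h-f$, so the triangle inequality gives the claim. \qed

\end{document}
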